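# How Hard Is It to Connect Two Solutions of a Neural Network?

Claude

*Autonomous unpublished manuscript*

## Abstract

Solutions of a neural network can often be joined by a simple path of low loss. Sufficient conditions for this phenomenon are known, but the complexity of deciding it has remained undetermined. We determine it for fully connected ReLU networks with one hidden layer and a fixed input dimension, and we find a sharp transition when the over-parameterization factor reaches two. Two solutions with $k$ neurons are always connected at width $2k$. For any fixed factor strictly between one and two, we show that: *(i)* deciding connectivity is PSPACE-complete, even when the alternatives are a path of zero loss and a barrier of constant height; *(ii)* some pairs are connected at zero loss, yet every low-loss path between them has exponentially many pieces; and *(iii)* it is PSPACE-hard to decide whether a given point can descend to a global minimum. The proof turns the parallel-subnetwork construction of Nguyen, Bréchet and Mondelli into a step of computation.

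## 1 Introduction

This paper determines the computational complexity of mode connectivity, i.e. of deciding whether two solutions of a neural network are joined by a path of low loss. In experiments, such paths are found by local search, and a few line segments or a Bézier curve of low degree suffice [6, 10]. Freeman and Bruna [8] pointed out that their search procedure certifies connectivity when it succeeds, but proves nothing when it fails. Theory has since supplied several sufficient conditions: a layer wider than the sample size [19], dropout stability [17], and the subnetwork condition of Nguyen, Bréchet and Mondelli [20]. This leaves two questions. Is there an efficiently checkable condition that is both necessary and sufficient? And if a low-loss path exists, must there be a simple one?

We answer both in the negative, the first assuming $\mathrm{NP}\ne\mathrm{PSPACE}$ and the second unconditionally. We start from the move on which [20] is built. A new subnetwork is written into neurons whose output weights are zero. The output is shifted to it, which is safe because the loss is convex in the last layer. The old neurons are then erased and used again. We call this move a *hand-over*. One hand-over connects any two solutions of width $k$ inside a network of width $2k$. With less room, a solution must be replaced piece by piece, and we show that such a sequence of hand-overs can carry out an arbitrary polynomial-space computation.

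**Main contributions.** Theorem 4.1 embeds the solution graph of any 3-CNF formula in the loss landscape of a ReLU network with one hidden layer. The input dimension is constant, the labels are binary, and the weights are unconstrained. The embedding holds at all widths from $(1+\varepsilon)k$ to $(2-\varepsilon)k$. It has three consequences.

- Corollary 4.2 shows that mode connectivity is PSPACE-complete at every over-parameterization factor in $(1,2)$, with a constant gap in the loss.
- Corollary 4.3 gives connected solutions for which every low-loss path has exponentially many segments, or exponential degree.
- Corollary 4.4 shows that recognizing a spurious valley is PSPACE-hard.

Thus the fraction one half, which appears in both [17] and [20], marks a real boundary. If half of the neurons are unused, connectivity is automatic. If any smaller constant fraction is unused, it is as hard as connectivity in a general semi-algebraic set.

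**Proof techniques.** In [20], hand-overs are used to construct a path. We also need the converse: data on which *every* low-loss path can be read as a sequence of such moves. This is the main difficulty, because neurons may rotate, change sign or cancel one another, and nearly half of them are free to do so. We treat an input as the coefficient vector of a univariate polynomial. Each combinatorial constraint becomes a family of collinear triples of samples, which can be fitted only if some neuron bends there. A Bézout identity then shows that an arbitrary neuron serves no more constraints than one of the intended neurons does.

## 2 Further Related Work

Earlier work falls into two groups, one on the geometry of the loss and one on computational complexity.

In the first group, wide networks are known to have no spurious valleys [22] and connected sublevel sets [19]. Under norm regularization, barriers decay with the width [1, 8], and the topology of the optimal set changes at critical widths [16]. In teacher–student models, one extra neuron connects the permuted copies of the teacher [21], and two-segment paths exist at sufficient width [18]. Kuditipudi et al. [17] introduced the exchange of two half-networks, which [20] extends to re-optimized subnetworks. They also gave data with disconnected minima. To our knowledge, neither the complexity of the decision problem nor a superpolynomial lower bound on connecting paths has been established for these networks.

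In the second group, training a ReLU network with one hidden layer is NP-hard in dimension two [9], and $\exists\mathbb R$-complete with two outputs [3]. Both papers use collinear samples to force a breakline, as we do. They concern the existence of a solution, whereas our solutions are given.

Connectivity between discrete solutions is studied under the name of reconfiguration [11, 14]. Its gap version was proved PSPACE-hard by Hirahara and Ohsaka [12] and by Karthik and Manurangsi [15]. Our Claim 5.2 is a variant of the pointer construction in [15], which we prove in order to track the lengths of walks. For set cover reconfiguration, a factor two is achievable [14] and optimal [13]. Our Claim 5.3 follows the approach of [13], which goes back to [7]. We need a version with exact covers, constraints of bounded size, and tolerance to a constant fraction of missed constraints. The passage from these discrete systems to unconstrained networks, in Claims 5.4 and 5.5, is the new step.

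## 3 Preliminaries

Let $[m]=\{1,\dots,m\}$ and $\sigma(x)=\max(x,0)$. A network of width $m$ has parameters $\theta=(a_j,w_j,b_j)_{j\in[m]}\in\Omega_m=\mathbb R^{m(d+2)}$. Its output, and its loss on $N$ samples (repetitions allowed), are

$$
f_\theta(x)=\sum_{j=1}^m a_j\,\sigma(\langle w_j,x\rangle+b_j),\qquad \Phi(\theta)=\frac1N\sum_{i=1}^N\big(f_\theta(x_i)-y_i\big)^2 .
$$

A *solution* is a point with $\Phi(\theta)=0$. A neuron is *zero* if all its parameters vanish. A network of width $k\le m$ is viewed as a point of $\Omega_m$ by appending zero neurons.

All paths are continuous. The *complexity* of a piecewise polynomial path is the sum of the degrees of its pieces, each counted as at least one. Thus a piecewise linear (PWL) path with $D$ segments and a Bézier curve of degree $D$ both have complexity $D$.

A $\kappa$-CNF formula has $\kappa$ literals per clause, possibly repeated. A *walk* is a sequence of assignments in which consecutive ones differ in at most one variable. For satisfying assignments $A,B$ of $\varphi$, let $\mathrm{dist}_\varphi(A,B)$ be the length of a shortest walk from $A$ to $B$ through satisfying assignments, or $\infty$ if there is none. We use three known results.

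**Fact 3.1** ([11]). *For 3-CNF formulas, deciding whether $\mathrm{dist}_\varphi(A,B)<\infty$ is PSPACE-complete. Moreover, for every even $n$ there is a 3-CNF with $n$ variables, $O(n^2)$ clauses, and two satisfying assignments at finite distance $2^{\Omega(n)}$.*

**Fact 3.2** (PCPs of proximity [2, 5]). *There are a constant $\gamma_0>0$ and a polynomial-time algorithm that turns a Boolean circuit with input $X$ into a 3-CNF $\chi(X,Y)$ with the following properties. If the circuit accepts $X$, one can compute in polynomial time a proof $Y$ such that $\chi(X,Y)$ holds. If $X$ is at relative Hamming distance $\delta$ from the accepted inputs, then for every $Y$ at least a $\gamma_0\delta$ fraction of the clauses is violated.*

**Fact 3.3** ([4]). *Given a Boolean combination of polynomial inequalities of bounded degree with rational coefficients, and two rational points satisfying it, one can decide in polynomial space whether the points are joined by a path within the set it defines.*

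## 4 Main Result: Statement and Discussion

The following theorem is proved in Section 5.

**Theorem 4.1.** *Fix $\varepsilon\in(0,1/2)$. There are constants $d\in\mathbb N$ and $c,C>0$, and a polynomial-time algorithm with the following property. Its input is a 3-CNF $\varphi$ with satisfying assignments $A,B$. Its output consists of $N$ samples in $\mathbb Z^d\times\{0,1\}$ with polynomially bounded coordinates, an integer $k\ge1/\varepsilon$, and two solutions $\theta_0,\theta_1$ of width $k$, such that:*

*(a) If $\mathrm{dist}_\varphi(A,B)<\infty$ and $m\ge(1+\varepsilon)k$, then $\theta_0$ and $\theta_1$ are joined in $\Omega_m$ by a PWL path on which $\Phi=0$.*

*(b) If $k\le m\le(2-\varepsilon)k$, and $\theta_0$ and $\theta_1$ are joined in $\Omega_m$ by a path on which $\Phi<c$, then $\mathrm{dist}_\varphi(A,B)<\infty$. If this path has complexity $D$, then $\mathrm{dist}_\varphi(A,B)\le CNm^2D$.*

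In words, an $\varepsilon$ fraction of spare neurons suffices to follow any walk of the formula. Almost doubling the width and tolerating a constant loss creates no new connection, and gives at most a polynomial shortcut.

Part (b) places no bound on the weights along the path. Its proof is unchanged if the neurons of the endpoints are permuted or rescaled, or if the network has an output bias or a linear skip connection. The number $k$ is also the smallest width at which the data can be interpolated, so $m/k$ is the over-parameterization factor in the usual sense.

The corollaries below are proved in Appendix A.

**A sharp transition at factor two.** At width $2k$, place $\theta_0$ in the first $k$ neurons and $\theta_1$ in the last $k$. One hand-over joins them with three segments, whatever the data [17, 20]. Below this width the situation changes completely.

**Corollary 4.2.** *Fix a rational $\rho\in(1,2)$. There are $d$ and $c>0$ such that the following problem is PSPACE-complete for every rational $\lambda\in[0,c)$. Given samples in $\mathbb Z^d\times\{0,1\}$ and two rational solutions of width $k$, decide whether they are joined at width $\lceil\rho k\rceil$ by a path with $\Phi\le\lambda$. Hardness holds under the promise that either a zero-loss path exists or every path reaches loss at least $c$.*

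Dropout stability is certified by a subset of neurons and a scaling factor, and the condition of [20] by a list of subnetworks. Unless $\mathrm{NP}=\mathrm{PSPACE}$, no sufficient condition with efficiently checkable certificates of polynomial size covers all connected pairs. Since PSPACE is closed under complement, the same holds for certificates of disconnection. This explains why a search procedure such as that of [8] cannot be given an efficient stopping rule that is always correct.

**Connected solutions without simple paths.** The next statement needs no complexity assumption.

**Corollary 4.3.** *Fix $\varepsilon\in(0,1/2)$. There are $d$ and $c,\delta>0$, and for infinitely many $N$ a set of $N$ samples in $\mathbb Z^d\times\{0,1\}$ with two solutions of some width $k$, such that the following holds at every width $m\in[(1+\varepsilon)k,(2-\varepsilon)k]$. The two solutions are joined by a PWL path of zero loss, but every piecewise polynomial path between them with $\Phi<c$ has complexity at least $2^{N^\delta}$.*

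On these data, even an exact optimizer over polygonal chains or Bézier curves of polynomial size reports a barrier of constant height, although the true barrier is zero.

**Spurious valleys.** A closely related question is whether a given point has a non-increasing path to a global minimum [22].

**Corollary 4.4.** *Fix $\varepsilon\in(0,1/2)$. There are $d$ and $c'>0$ with the following property. Given samples in $\mathbb Z^d\times\{0,1\}$ that have a solution of width $k$, and a point $\theta_0\in\Omega_k$, it is PSPACE-hard to distinguish between these cases:*

*(i) at every width $m\ge(1+\varepsilon)k$, a PWL path of non-increasing loss leads from $\theta_0$ to a solution;*

*(ii) at every width $m\in[k,(2-\varepsilon)k]$, every path from $\theta_0$ to any solution reaches loss at least $\Phi(\theta_0)+c'$.*

## 5 Proof of Theorem 4.1

We first prove five claims and then combine them. The first is the hand-over of [20], stated for subnetworks that may share neurons.

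**Claim 5.1.** *Let $U,U'$ be sets of incoming weights $(w,b)$, with $|U\cup U'|\le m$ and $|U'|<m$. Let $\theta\in\Omega_m$ have one neuron for each element of $U$, with all other neurons zero. Let $\theta'$ be of the same form for $U'$. Then there is a PWL path from $\theta$ to $\theta'$ along which the output is $(1-\mu)f_\theta+\mu f_{\theta'}$, with $\mu$ non-decreasing from $0$ to $1$.*

**Proof of Claim 5.1:** Write the elements of $U'\setminus U$ into zero neurons, keeping their output weights at zero. Move all output weights linearly to the values that represent $f_{\theta'}$. Then erase the incoming weights of the neurons in $U\setminus U'$. The result is $\theta'$ up to a permutation.

The same three steps move a single neuron into a zero position without changing the output. Since a zero neuron is available, such moves realize any permutation. $\square$

Next we make the formula robust to violated clauses.

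**Claim 5.2.** *There is an absolute constant $\gamma\in(0,1)$ such that, for every fixed $q$, one can transform $(\varphi,A,B)$ in polynomial time into a 5-CNF $\psi$ with at least $q$ clauses and satisfying assignments $A',B'$, so that:*

*(i) if $\mathrm{dist}_\varphi(A,B)<\infty$, then $\mathrm{dist}_\psi(A',B')<\infty$;*

*(ii) if a walk of length $L$ from $A'$ to $B'$ always violates less than a $\gamma$ fraction of the clauses, then $\mathrm{dist}_\varphi(A,B)\le L$;*

*(iii) every variable occurs in at least one clause, and in at most a $5/q$ fraction of the clauses.*

**Proof of Claim 5.2:** Encode the assignments of $\varphi$ by an explicit binary linear code of polynomial length $n'$ and constant relative distance $\delta_0$, with $\delta_0n'>2$. Consider the circuit that accepts a pair of words if they encode satisfying assignments differing in at most one variable. Let $\chi$ be its formula from Fact 3.2, with tautological clauses and unused proof variables deleted. Every input bit occurs in $\chi$, since flipping one bit of an accepted input gives a rejected one.

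Take three words $X_1,X_2,X_3$, three proofs $Y_1,Y_2,Y_3$, and two bits $p_1,p_2$ that define a pointer $i=1+p_1+p_2$. For each of the four values of these bits, require that this value imply $\chi(X_j,X_l,Y_i)$, where $j<l$ are the indices other than $i$. This gives a 5-CNF $\psi_0$. Represent $A$ by three copies of its encoding, three valid proofs, and pointer bits $00$. Represent $B$ in the same way.

While the pointer is at $i$, the word $X_i$ and the two proofs other than $Y_i$ can be changed freely. While all three proofs are valid, the pointer can move freely. To simulate one step of a satisfying walk of $\varphi$, visit $i=1,2,3$ in turn, each time rewriting $X_i$ and refreshing the other two proofs. At the end, the proofs are set to their prescribed values in the same way. This proves (i) for $\psi_0$.

Suppose an assignment violates less than a $\gamma_0\delta_0/32$ fraction of $\psi_0$. Then it violates less than a $\gamma_0\delta_0/8$ fraction of the active copy of $\chi$. Hence each of the two checked words is within distance $\delta_0n'/4$ of a codeword, and the two decode to satisfying assignments differing in at most one variable.

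Two consecutive assignments of such a walk have a checked word in common. That word changes in at most one bit, so its decoding is the same, because $\delta_0n'/2+1<\delta_0n'$. Thus consecutive decoded pairs intersect. This proves (ii) for $\psi_0$, with constant $\gamma_0\delta_0/32$.

To obtain $\psi$, make $q$ copies of each variable. Replace each clause by the $q^5$ clauses obtained by choosing a copy for each of its five literals. In $A'$ and $B'$, all copies of a variable agree. Property (iii) is immediate.

If a flip of $v$ joins two satisfying assignments of $\psi_0$, then every clause containing $v$ is satisfied through another variable. So the copies of $v$ can be flipped one at a time, which gives (i).

Finally, decode an assignment of $\psi$ by majority over copies, with a fixed rule for ties. This maps walks to walks. If the majority violates a clause, then at least a $1/32$ fraction of the copies of that clause is violated. Hence (ii) holds with $\gamma=\gamma_0\delta_0/1024$. $\square$

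**From formulas to exact covers.** Let $\psi$ be a satisfiable 5-CNF with $M$ clauses in which every variable occurs. Fix $t\ge1$, and put $k=M^t$ and $r=2^{5t}$.

A *tuple* is a sequence $T$ of $t$ clauses. A *site* is a pair $(T,\tau)$, where $\tau$ is an assignment to the variables of $T$ that satisfies all its clauses. A *slot* is one of the $5t$ literal positions of one of the $k$ tuples.

A *row* is a nonempty set of at most $r$ sites. We define a family $E$ of rows and a distribution $\nu$ on it by choosing one of the following with probability $1/2$ each.

1. Pick a uniform tuple $T$. The row consists of all sites $(T,\tau)$.
2. Pick a uniform slot, say in $T$, and let $v$ be its variable. Pick a second slot uniformly among those with variable $v$, say in $T'$. The row is $\{(T,\tau):\tau(v)=0\}\cup\{(T',\tau'):\tau'(v)=1\}$.

For a satisfying assignment $\alpha$, the set $S(\alpha)=\{(T,\alpha|_T):T\text{ a tuple}\}$ has $k$ elements and meets every row of $E$ exactly once.

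**Claim 5.3.** *To every set $S$ of sites one can associate an assignment $\alpha_S$ such that:*

*(i) $\alpha_{S(\alpha)}=\alpha$, and adding or removing one site changes $\alpha_S$ in at most $5t$ variables;*

*(ii) if $|S|\le(2-\varepsilon)k$ and the rows disjoint from $S$ have $\nu$-mass at most $\beta$, then for at least $(\varepsilon-4\beta-5t\sqrt{2\beta})k$ tuples $T$, the set $S$ contains exactly one site of $T$, and this site is $(T,\alpha_S|_T)$.*

**Proof of Claim 5.3:** Call a tuple *single* if $S$ contains exactly one of its sites. Among the slots with variable $v$, let $p_v(b)$ be the fraction that lie in a single tuple whose site in $S$ gives $v$ the value $b$. Let $\alpha_S(v)$ maximize $p_v$, with ties resolved to $0$. Part (i) follows directly.

For (ii), rows of the first kind show that at most a $2\beta$ fraction of the tuples has no site in $S$. If $p$ is the fraction of single tuples, then

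$$
2-\varepsilon\ \ge\ |S|/k\ \ge\ p+2(1-p-2\beta),
$$

so $p\ge\varepsilon-4\beta$.

A row of the second kind is missed whenever $T$ is single with value $1$ at $v$ and $T'$ is single with value $0$. Thus $\mathbb E_v[p_v(0)p_v(1)]\le2\beta$, where $v$ is the variable of a uniform slot. The fraction of slots that lie in a single tuple and disagree with $\alpha_S$ is therefore

$$
\mathbb E_v\min\{p_v(0),p_v(1)\}\le\mathbb E_v\sqrt{p_v(0)p_v(1)}\le\sqrt{2\beta}.
$$

There are $5tk$ slots, so at most $5tk\sqrt{2\beta}$ single tuples disagree with $\alpha_S$. $\square$

**From exact covers to data.** Number the sites $1,\dots,h$ and put $d=2r+1$. Identify $x\in\mathbb R^d$ with the polynomial $P(\xi)$ of degree at most $2r$ whose coefficient vector is $x$. The *neuron of site $s$* has weights $w=(1,s,\dots,s^{2r})$ and no bias, so it computes $\sigma(P(s))$. Set

$$
J=4rk,\qquad K=1+(r+1)(J+1)^r(2r)^{r+2}(h+1)^{2r}.
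$$

For a row $e$ and $p\in[J]$, define

$$
Z_e(\xi)=\prod_{s\in e}(\xi-s),\qquad Q_p(\xi)=K\sum_{i=0}^{r-1}p^{\,i+1}\xi^i,\qquad P_{e,p}=Z_eQ_p-K'Z_e^2,
$$

where $K'=1+\max_{p\in[J],s\in[h]}Q_p(s)$. At a site outside $e$, the value of $Z_e$ is a nonzero integer. Hence

$$
P_{e,p}(s)=0\ \text{ for } s\in e,\qquad P_{e,p}(s)\le-1\ \text{ for } s\in[h]\setminus e. \tag{1}
$$

The samples of the row $e$ are the $J$ *triples*

$$
(P_{e,p}-1,\ 0),\qquad (P_{e,p},\ 0),\qquad (P_{e,p}+1,\ 1),\qquad p\in[J].
$$

Here $\pm1$ changes the constant coefficient, and the second entry is the label. Let $\Phi_e$ be the mean squared error on these $3J$ samples.

The dataset contains $\lceil|E|\nu(e)\rceil$ copies of the samples of each $e\in E$. These multiplicities sum to at most $2|E|$, so

$$
\Phi\ \ge\ \frac12\sum_{e\in E}\nu(e)\,\Phi_e. \tag{2}
$$

A neuron with pre-activation $g(x)=\langle w,x\rangle+b$ *crosses* the triple centred at $P$ if $g(P-1)\,g(P+1)<0$. It *captures* a row if it crosses more than $r$ of the triples of that row. The next claim holds for arbitrary rows, whether or not they belong to $E$.

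**Claim 5.4.**

*(i) The neuron of site $s$ captures exactly the rows containing $s$. The network $\sum_sa_s\sigma(P(s))$ has $\Phi_e=\frac13\big(1-\sum_{s\in e}a_s\big)^2$.*

*(ii) If $m\le2k$ and no neuron of $\theta\in\Omega_m$ captures $e$, then $\Phi_e(\theta)\ge1/36$.*

*(iii) For an arbitrary neuron, some site belongs to all the rows that it captures.*

**Proof of Claim 5.4:** Part (i) follows from (1).

For (ii), at most $rm\le J/2$ triples of $e$ are crossed. Along each remaining triple every neuron is affine, so the second difference of $f_\theta$ is $0$. The second difference of the labels is $1$. By Cauchy–Schwarz with the vector $(1,-2,1)$, the three squared errors sum to at least $1/6$. Hence $\Phi_e\ge(J/2)(1/6)/(3J)=1/36$.

For (iii), assume that the neuron captures at least one row. Then $\langle w,1\rangle\ne0$, where $1$ denotes the constant polynomial. Define the linear functional $\ell(P)=\langle w,P\rangle/\langle w,1\rangle$ and put $b'=b/\langle w,1\rangle$. We have $\ell(1)=1$, and the neuron crosses the triple at $P$ exactly when $|\ell(P)+b'|<1$.

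Let $e$ be a captured row. The function $p\mapsto\ell(P_{e,p})+b'$ is a polynomial of degree at most $r$, in which $p^{i+1}$ has coefficient $K\ell(Z_e\xi^i)$. It has absolute value below $1$ at $r+1$ distinct integers of $[J]$. By Lagrange interpolation, each of its coefficients is at most $(r+1)(J+1)^r$ in absolute value. Writing $\|R\|_1$ for the sum of the absolute values of the coefficients of $R$, we obtain

$$
|\ell(Z_eR)|\le\frac{(r+1)(J+1)^r}{K}\,\|R\|_1\qquad\text{for every captured } e \text{ and every } R \text{ with }\deg R<r. \tag{3}
$$

Suppose that the captured rows have no common site. Fix one of them, $e$. For each $s\in e$, choose a captured row $e_s$ that does not contain $s$, and let

$$
R_s(\xi)=\frac1{Z_{e_s}(s)}\prod_{s'\in e\setminus\{s\}}\frac{\xi-s'}{s-s'}.
$$

The denominators are nonzero integers, so $\|R_s\|_1\le(h+1)^r$. Also $\deg R_s<r$. The polynomial $1-\sum_sZ_{e_s}R_s$ vanishes on $e$ and has degree less than $r+|e|$. Therefore

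$$
1=Z_eR+\sum_{s\in e}Z_{e_s}R_s \tag{4}
$$

for some $R$ with $\deg R<r$.

To bound $\|R\|_1$, suppose $F=(\xi-s)G$ with $s\ge1$ and $\deg F<2r$. The coefficients satisfy $G_i=(G_{i-1}-F_i)/s$ with $G_{-1}=0$. Thus $|G_i|\le\|F\|_1$, and $\|G\|_1\le2r\|F\|_1$. Applying this at most $r$ times gives $\|R\|_1\le(2r)^r\big(1+r(h+1)^{2r}\big)$. Hence

$$
\|R\|_1+\sum_{s\in e}\|R_s\|_1\le(2r)^{r+2}(h+1)^{2r}.
$$

Now apply $\ell$ to (4). The left side equals $1$. By (3) and the choice of $K$, the right side has absolute value below $1$. This is a contradiction. $\square$

**From paths to discrete moves.** A *tagging* of $\theta\in\Omega_m$ assigns to each neuron a site lying in all the rows that the neuron captures. By Claim 5.4(iii), every $\theta$ has a tagging. Its image has at most $m$ elements and meets every captured row.

**Claim 5.5.** *Consider a path in $\Omega_m$ and a tagging of each endpoint. These taggings are joined by a finite sequence in which every member is a tagging of some point of the path, and consecutive members differ at one neuron. If the path has complexity $D$, the sequence can be chosen of length $O(Nm^2D)$.*

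**Proof of Claim 5.5:** The definition of a tagging constrains each neuron separately. So two taggings of the same point are joined in at most $m$ steps through taggings of that point.

Crossing is a strict inequality. Hence, for $u'$ close enough to $u\in[0,1]$, each neuron captures at $\theta(u')$ all the rows that it captures at $\theta(u)$. Every tagging of $\theta(u')$ is then also a tagging of $\theta(u)$. It follows that the set of times whose taggings can be reached from the initial tagging is both open and closed. It is therefore all of $[0,1]$.

On each piece of a piecewise polynomial path, the crossings are determined by the signs of the $Nm$ pre-activations. These are polynomials in $u$ of degree at most that of the piece. Thus $[0,1]$ splits into $O(NmD)$ points and open intervals on which the crossings are constant. A tagging on such an interval is valid at both of its ends, so at most $m$ steps are needed at each dividing point. $\square$

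**Proof of Theorem 4.1:** Let $\gamma$ be as in Claim 5.2. Choose integers $t,q$ and a rational $\beta>0$, depending only on $\varepsilon$, such that

$$
(1-\gamma/8)^t<\frac\varepsilon2,\qquad \frac{50t}{q}\le\min\Big\{\frac\gamma8,\varepsilon\Big\},\qquad 4\beta+5t\sqrt{2\beta}\le\frac\varepsilon2 . \tag{5}
$$

Put $c=\beta/72$. Apply Claim 5.2 to obtain $(\psi,A',B')$, and build the sites, rows and data as above. Since $t,q,r$ are constants, this takes polynomial time, and all coordinates are polynomially bounded integers. Also $k\ge q\ge1/\varepsilon$.

For a satisfying assignment $\alpha$ of $\psi$, let $\theta[\alpha]$ consist of the neurons of the sites in $S(\alpha)$, each with output weight $1$. Since $S(\alpha)$ meets every row exactly once, Claim 5.4(i) shows that $\theta[\alpha]$ is a solution. Set $\theta_0=\theta[A']$ and $\theta_1=\theta[B']$. The $k$ rows of the first kind are disjoint, so parts (ii) and (iii) of Claim 5.4 also show that no solution has width below $k$.

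*Part (a).* By Claim 5.2(i), there is a satisfying walk from $A'$ to $B'$. A variable occurs in at most a $5t/q\le\varepsilon$ fraction of the tuples. Hence consecutive assignments $\alpha,\alpha'$ satisfy

$$
|S(\alpha)\cup S(\alpha')|\le(1+\varepsilon)k\le m.
$$

Claim 5.1 joins $\theta[\alpha]$ to $\theta[\alpha']$. The outputs along the way are convex combinations of two interpolating functions, so the loss stays zero. Concatenating these hand-overs gives the required path.

*Part (b).* At each endpoint, tag the $k$ nonzero neurons by their own sites, and tag the zero neurons by any of those sites. The images are $S(A')$ and $S(B')$. Apply Claim 5.5, and let $S$ be the image of any tagging in the resulting sequence.

This tagging belongs to a point with $\Phi<c$. By (2) and Claim 5.4(ii), the rows not captured at that point have $\nu$-mass at most $72\Phi<\beta$. The set $S$ meets all other rows, and $|S|\le m\le(2-\varepsilon)k$. By Claim 5.3(ii) and (5), at least $\varepsilon k/2$ tuples consist entirely of clauses satisfied by $\alpha_S$. If $\alpha_S$ violates a fraction $\zeta$ of the clauses, this means $(1-\zeta)^t\ge\varepsilon/2$. Hence $\zeta<\gamma/8$.

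Consecutive images differ in at most two sites, so their assignments differ in at most $10t$ variables. Flip these one at a time. Each flip changes the violated fraction by at most $5/q$. By (5), we obtain a walk from $A'$ to $B'$ that always violates less than a $\gamma/4$ fraction of $\psi$. If the path has complexity $D$, this walk has length $O(tNm^2D)$. Claim 5.2(ii) completes the proof. $\square$

## 6 Concluding Remarks

A single hand-over makes connectivity automatic at twice the width of the solutions. At any smaller constant factor above one, sequences of hand-overs simulate polynomial space, and connecting paths may need exponentially many pieces.

These are worst-case results. The data are adversarial, the endpoints are not claimed to be outputs of SGD, and the constants inherited from Fact 3.2 are poor. The results show that an explanation of the simple paths seen in practice must use more than the existence of a path and an over-parameterization factor below two.

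The most immediate open question is the following: *does the transition occur within a single neuron, so that the problem is still PSPACE-complete at width $2k-1$?* It would also be interesting to know *(i)* whether input dimension two suffices, as it does for training [9], and *(ii)* where the transition lies for deep networks whose hidden layers have equal width.

## References

[1] S. Baturin. From approximation rates to loss-landscape barrier decay in shallow ReLU networks. arXiv:2602.17596, 2026.

[2] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM J. Comput.*, 2006.

[3] D. Bertschinger, C. Hertrich, P. Jungeblut, T. Miltzow, S. Weber. Training fully connected neural networks is $\exists\mathbb R$-complete. *NeurIPS*, 2023.

[4] J. Canny. Some algebraic and geometric computations in PSPACE. *STOC*, 1988.

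[5] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 2007.

[6] F. Draxler, K. Veschgini, M. Salmhofer, F. Hamprecht. Essentially no barriers in neural network energy landscape. *ICML*, 2018.

[7] U. Feige, S. Goldwasser, L. Lovász, S. Safra, M. Szegedy. Interactive proofs and the hardness of approximating cliques. *J. ACM*, 1996.

[8] C. D. Freeman, J. Bruna. Topology and geometry of half-rectified network optimization. *ICLR*, 2017.

[9] V. Froese, C. Hertrich. Training neural networks is NP-hard in fixed dimension. *NeurIPS*, 2023.

[10] T. Garipov, P. Izmailov, D. Podoprikhin, D. Vetrov, A. G. Wilson. Loss surfaces, mode connectivity, and fast ensembling of DNNs. *NeurIPS*, 2018.

[11] P. Gopalan, P. Kolaitis, E. Maneva, C. Papadimitriou. The connectivity of Boolean satisfiability: computational and structural dichotomies. *SIAM J. Comput.*, 2009.

[12] S. Hirahara, N. Ohsaka. Probabilistically checkable reconfiguration proofs and inapproximability of reconfiguration problems. *STOC*, 2024.

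[13] S. Hirahara, N. Ohsaka. Optimal PSPACE-hardness of approximating set cover reconfiguration. *ICALP*, 2024.

[14] T. Ito, E. Demaine, N. Harvey, C. Papadimitriou, M. Sideri, R. Uehara, Y. Uno. On the complexity of reconfiguration problems. *Theoret. Comput. Sci.*, 2011.

[15] Karthik C. S., P. Manurangsi. On inapproximability of reconfiguration problems: PSPACE-hardness and some tight NP-hardness results. Preprint, 2023.

[16] S. Kim, A. Mishkin, M. Pilanci. Exploring the loss landscape of regularized neural networks via convex duality. *ICLR*, 2025.

[17] R. Kuditipudi, X. Wang, H. Lee, Y. Zhang, Z. Li, W. Hu, S. Arora, R. Ge. Explaining landscape connectivity of low-cost solutions for multilayer nets. *NeurIPS*, 2019.

[18] Z. Lin, P. Li, L. Wu. Exploring neural network landscapes: star-shaped and geodesic connectivity. arXiv:2404.06391, 2024.

[19] Q. Nguyen. A note on connectivity of sublevel sets in deep learning. Preprint, 2021.

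[20] Q. Nguyen, P. Bréchet, M. Mondelli. When are solutions connected in deep networks? *NeurIPS*, 2021.

[21] B. Şimşek, F. Ged, A. Jacot, F. Spadaro, C. Hongler, W. Gerstner, J. Brea. Geometry of the loss landscape in overparameterized neural networks: symmetries and invariances. *ICML*, 2021.

[22] L. Venturi, A. Bandeira, J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR*, 2019.

## Appendix A: Missing Proofs

### A.1 Proof of Corollary 4.2

Apply Theorem 4.1 with $\varepsilon=\frac12\min\{\rho-1,2-\rho\}$. Since $k\ge1/\varepsilon$, the width $\lceil\rho k\rceil$ lies between $(1+\varepsilon)k$ and $(2-\varepsilon)k$. If $\mathrm{dist}_\varphi(A,B)<\infty$, there is a zero-loss path. Otherwise, every path reaches loss at least $c$. Hardness follows from Fact 3.1.

For membership, introduce a variable $z_{ij}$ for the activation of neuron $j$ on sample $i$. With $g_{ij}=\langle w_j,x_i\rangle+b_j$, impose

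$$
z_{ij}\ge0,\qquad z_{ij}\ge g_{ij},\qquad z_{ij}(z_{ij}-g_{ij})=0,\qquad \sum_i\Big(\sum_ja_jz_{ij}-y_i\Big)^2\le N\lambda .
$$

These conditions have degree at most four. They define the graph of a continuous map over $\{\Phi\le\lambda\}$, so the two sets are homeomorphic. Fact 3.3 now applies. $\square$

### A.2 Proof of Corollary 4.3

Apply Theorem 4.1 to the formulas in the second part of Fact 3.1. Part (a) gives a zero-loss path. By part (b), every path of complexity $D$ with $\Phi<c$ satisfies $CNm^2D\ge2^{\Omega(n)}$. Both $N$ and $m$ are polynomial in $n$, and $N\ge k\to\infty$. Hence $D\ge2^{N^\delta}$ for some $\delta>0$ and all large $n$. $\square$

### A.3 Proof of Corollary 4.4

Keep the constants in (5), and let $(\psi,A',B')$ be given by Claim 5.2. For each clause $H$ of $\psi$, choose a literal $l_H$ of $H$ that is true under $B'$. Add a new *flag* variable $g_H$ and the clause $\neg g_H\vee l_H$, padded to five literals by repetition. The resulting formula $\psi^+$ has twice as many clauses, and each variable still occurs in at most a $5/q$ fraction of them.

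Build the sites, rows and loss $\Phi$ for $\psi^+$. For each tuple $T$, add a *target row* consisting of the sites of $T$ that set all its flags to $1$. Let $\Phi_{\rm tar}$ be the average of $\Phi_e$ over the target rows. By repeating samples, form a dataset with loss

$$
\Phi^+=(1-c/2)\,\Phi+(c/2)\,\Phi_{\rm tar}.
$$

Let $\theta_0$ be the network of $A'$ with all flags $0$. By Claim 5.4(i), $\Phi^+(\theta_0)\le c/6$. The network of $B'$ with all flags $1$ has $\Phi^+=0$.

Suppose that $\mathrm{dist}_\varphi(A,B)<\infty$. Walk from $A'$ to $B'$ with all flags $0$, and then raise the flags one at a time. Realize each step by Claim 5.1. Along this path $\Phi=0$. The total output weight of each target row stays in $[0,1]$ and never decreases. By Claim 5.4(i), $\Phi^+$ is non-increasing, so case (i) holds.

Conversely, suppose that at some width $m\le(2-\varepsilon)k$ a path with $\Phi^+<c/2$ leads from $\theta_0$ to a solution. Then $\Phi<c$ along the path. Use taggings with respect to all rows, including the target rows, and let $S$ be the image of a tagging of the final point. The proof of Theorem 4.1(b) gives a walk from $A'$ to $\alpha_S$ that violates less than a $\gamma/4$ fraction of $\psi^+$. It therefore violates less than a $\gamma/2$ fraction of $\psi$.

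The final point has zero loss, so $S$ meets every row by Claim 5.4(ii). Apply Claim 5.3(ii) with $\beta=0$. For at least $\varepsilon k$ tuples $T$, the only site of $T$ in $S$ is $(T,\alpha_S|_T)$. This site must lie in the target row of $T$.

Call a clause of $\psi^+$ *good* if $\alpha_S$ satisfies it and sets its flag, if it has one, to $1$. These $\varepsilon k$ tuples contain only good clauses. By (5), less than a $\gamma/8$ fraction of the clauses is not good. Hence $l_H$ is true under $\alpha_S$ for all but less than a $\gamma/4$ fraction of the clauses $H$ of $\psi$.

Now flip, one at a time, the variables of $\psi$ on which $\alpha_S$ differs from $B'$. Each of these literals $l_H$ stays true. We have thus extended the walk to $B'$ while violating less than a $\gamma$ fraction of $\psi$. By Claim 5.2(ii), $\mathrm{dist}_\varphi(A,B)<\infty$.

Therefore, if $\mathrm{dist}_\varphi(A,B)=\infty$, every path from $\theta_0$ to a solution reaches loss at least $c/2\ge\Phi^+(\theta_0)+c/3$. This is case (ii) with $c'=c/3$, and Fact 3.1 completes the proof. $\square$
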